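# Conditional Distortion Risk Minimization over Union Balls: Exponential Lower Bounds and Matching Reformulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decisions informed by covariates are often judged by rank-dependent criteria, and the weights that the data assign to past outcomes are themselves uncertain. The union-ball framework of Xie and Li turns such problems into convex programs. For distortion risk with $N$ samples, however, its program has $2^N-2$ nonlinear terms, and under transport costs of order $q>1$ it covers only affine and absolute-value losses. We study how far these restrictions can be lifted and obtain three results. First, the exponential size is necessary. Unless the distortion is piecewise linear, the support function on which the program rests requires $\Omega(2^N/N^d)$ cones of dimension $d$, whichever cones are used. On an explicit instance, an exponential bound also holds for the objective itself. Second, every convex piecewise linear loss admits an exact reformulation of size $2^{O(N)}$ for every $q>1$. Third, for the quadratic distortion and $q=2$, semidefinite blocks of order $O(N)$ give polynomial size, and blocks of order $\Omega(N)$ are necessary.

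## 1. Introduction

Side information allows a decision maker to assess risk under the conditions that currently prevail. The relevant conditional law has to be inferred from joint samples $(\hat x_i,\hat y_i)$, $i=1,\dots,N$. Xie and Li (2025), henceforth XL, showed that several optimal transport models of this inference, including those of Esteban-Pérez and Morales (2022) and Nguyen et al. (2024), reduce to minimizing
$$
R(\alpha)=\sup_{(p,\delta)\in\mathcal V_+}\ \sup_{\mathbb Q\in\mathbb B_\delta\left(\sum_i p_i\mathrm I_{\hat y_i}\right)}\rho_{\mathbb Q}\big[\ell(Y^\top\alpha)\big]. \tag{1}
$$
The ambiguity set is a union of transport balls whose center weights $p$ and radii $\delta$ range over a convex set $\mathcal V_+$.

XL reformulate (1) for five families of risk functionals. Four of them lead to programs with $O(N)$ constraints. Distortion risk is the exception in two respects. Its program has one convex term for each nonempty proper subset of the sample. It also accounts for the only empty cell in XL's Table 1, which concerns general losses under a transport cost of order $q>1$. The newsvendor loss already falls in that cell.

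We first show that the exponential size cannot be avoided with low-dimensional constraints. The cones may be arbitrary and may depend on the distortion and on the data. Among programs built from three-dimensional cones, XL's formula for the underlying support function is optimal in the worst case up to a factor $O(N^3)$. For an explicit set of covariate-balancing weights, the objective $R$ itself needs exponentially many constraints, even if each has dimension almost $N/4$.

We then construct reformulations that meet these limits. They fill the empty cell for all convex piecewise linear losses, using $2^{O(N)}$ cones of dimension four. For the quadratic distortion in XL's experiments and $q=2$, we also give a semidefinite program of polynomial size whose block order is optimal up to a constant factor.

All our lower bounds concern exact reformulations. They do not imply computational hardness, and they do not restrict approximations or cutting-plane methods.

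### 1.1 Related Literature

Bertsimas and Brown (2009) give compact formulations of distortion risk under fixed uniform probabilities. For uncertain probabilities, Jin, Laeven and den Hertog (2025) derive a program with $2^N-2$ terms of the same type as XL's, and they develop approximation schemes. We know of no published lower bound for these programs. Under Wasserstein ambiguity, Wu, Li and Mao (2022) identify the losses for which worst-case distortion risk equals nominal risk plus a norm penalty. These are the losses that XL treat. Liu, Wang and Wang (2026) handle nonconvex distortions of a linear loss around a fixed reference law.

A second strand bounds the size of conic lifts through factorizations of slack matrices (Yannakakis 1991; Gouveia, Parrilo and Thomas 2013). Fawzi and Parrilo (2013) prove exponential bounds for the cut polytope with semidefinite blocks of fixed order. Fawzi (2019), Averkov (2019) and Saunderson (2020) use Turán and Ramsey arguments to show that certain sets have no finite lift by small cones. Our sets do have finite lifts, and we count the cones. Our selection of scales is in the spirit of their arguments, and our last step uses the classical triangularity of the set-inclusion matrix.

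Our upper bounds rest on a comparison of measures. Testing convex order by one-dimensional projections, or comparing experiments by two-action problems, suffices for two states (Blackwell 1953). It fails in general for three states, that is, in the plane (Bertschinger and Rauh 2014; Pinelis 2025). We show that it suffices when the dominating measure lies on a strictly convex curve. The decomposition used in that proof is a finite version of the bending laminations of Mess (2007). Our semidefinite constraints follow the pattern of flag algebras (Razborov 2007).

## 2. A Universal Lower Bound for Conditional Optimization with Distortion Risk

### 2.1 Preliminaries and the Existing Reformulation

The ball $\mathbb B_\delta$ consists of the laws within transport cost $\delta$ of its center. The ground cost is $\|y-y'\|^q$, the dual norm is $\|\cdot\|_*$, and $1/q+1/q^*=1$. The set $\mathcal V_+\subseteq\Delta_N\times\mathbb R_+$ is nonempty, compact and convex, where $\Delta_N$ is the probability simplex. We write $p(J)=\sum_{i\in J}p_i$ and $[n]=\{1,\dots,n\}$, and $\sigma^*(\cdot\mid C)$ denotes the support function of $C$.

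Throughout, the distortion $h$ is convex, nondecreasing and Lipschitz, with $h(0)=0$ and $h(1)=1$. Its left derivative is $w$. The risk functional in (1) is
$$
\rho(Z)=\int_0^1w(u)F_Z^{-1}(u)\,du=\max\mathbb E[w(U)Z], \tag{2}
$$
where the maximum is over couplings of $Z$ with a uniform variable $U$ on $[0,1]$.

The programs in Section 3.3 of XL minimize the support function of
$$
\mathcal V_+^h=\{(p,\delta,\bar p):(p,\delta)\in\mathcal V_+,\ \bar p\in\Delta_N,\ h(p(J))\le\bar p(J)\ \ \forall J\subseteq[N]\}.
$$
The next definition describes the class of programs with which we compare theirs.

**Definition 1 (Reformulation).** A reformulation of a convex set $C$ with *size* $L$ and *width* $d$ is a description
$$
C=\{\xi:\ \exists\zeta\ \text{ such that }G_0(\xi,\zeta)=0,\ G_j(\xi,\zeta)\in\mathcal K_j,\ j=1,\dots,L\}.
$$
Each $G_j$ is affine. Each $\mathcal K_j$ is either an arbitrary closed convex cone of dimension at most $d$ or a positive semidefinite cone of order at most $d$. A reformulation of a function is a reformulation of its epigraph.

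Equations and auxiliary variables are free. Any closed convex constraint on $d-1$ affine expressions counts as one cone. XL express $\sigma^*(\cdot\mid\mathcal V_+^h)$ through perspectives of $h^*$, so their reformulation has width $3$ and size $2^N+O(N)$.

### 2.2 Lower Bounds for Union-Ball Formulations

Our bounds are stated in terms of
$$
\Gamma(n,d)=\frac{2^n}{d^3\sum_{l=0}^d\binom nl}.
$$
For fixed $d$, this is $\Omega(2^n/n^d)$. For $d\le(1/2-\eta)n$, Hoeffding's inequality gives $\Gamma(n,d)\ge e^{2\eta^2n}/n^3$.

We say that $\mathcal V_+$ *can discard $n$ samples* if some $p^0\in\Delta_N$ has $n$ zero entries and every $p\in\Delta_N$ near $p^0$ occurs in a pair $(p,\delta)\in\mathcal V_+$.

**Theorem 1.** *Every width-$d$ reformulation of $\sigma^*(\cdot\mid\mathcal V_+^h)$ has size at least $\Gamma(n,d)$ in each of the following cases:*

*(i) $h$ is strictly convex and $\mathcal V_+$ can discard $n$ samples;*

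*(ii) $h$ is not piecewise linear with finitely many pieces, every $p\in\Delta_N$ occurs in $\mathcal V_+$, and $n=N-2$.*

**Example 1 (Transport models).** In XL's full and partial transport models, fix the conditioning mass $\omega$. The weights then satisfy $p_i\le1/(N\omega)$, and $\delta$ is affine in $p$. Suppose that $\omega<1$ and some admissible $p$ has $\delta>0$. The largest $\delta$ is attained by weights supported on $\lceil N\omega\rceil$ samples. Mix these weights with a small multiple of the uniform law on $\lfloor N\omega\rfloor+1$ samples that include their support. All caps and the constraint $\delta\ge0$ then hold strictly. Hence case (i) applies with $n=N-\lfloor N\omega\rfloor-1$.

**Remark 1.** The exception in case (ii) is exact. If $h$ is piecewise linear, the subset constraints reduce to $\sum_i(\lambda p_i-\bar p_i)_+\le h^*(\lambda)$ for each of its slopes $\lambda$. This takes $O(N)$ linear inequalities.

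Theorem 1 leaves open the possibility of reformulating $R$ without passing through $\mathcal V_+^h$. We do not exclude this for the two transport models. The next result excludes it for the framework as a whole.

The *balancing instance* has $N=2n+2$ samples, indexed by $\pm1,\dots,\pm(n+1)$. The covariates are $\hat x_{\pm i}=\pm\mathbf e_i\in\mathbb R^{n+1}$. The outcomes are the $N$ coordinate vectors of $\mathbb R^N$, equipped with the maximum norm. The radius $\delta$ is fixed, and the admissible weights are those whose mean covariate equals the query point $x_0=0$:
$$
\mathcal V_+=\Big\{p\in\Delta_N:\ \sum_ip_i\hat x_i=0\Big\}\times\{\delta\}.
$$

**Theorem 2.** *Let $h$ be strictly convex, let $q\ge1$, and let $\ell$ be convex, piecewise linear and nonconstant. There is $c_0=c_0(h,q,\ell)>0$ such that, in the balancing instance with $0\le\delta\le c_0N^{-q}$, every width-$d$ reformulation of $R$ has size at least $\Gamma(N/2-1,d)$.*

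Both theorems have the same cause. The adversary can give $n$ samples weights of very different orders of magnitude, and a $d$-dimensional cone can record at most $d$ of these orders. This limits the number of subsets for which any one cone can be useful.

## 3. Exact Reformulations for Piecewise Linear Losses

Let $q>1$ and $\ell(z)=\max_{k\in[K]}(a_kz+b_k)$. The gain from moving a sample depends on both its rank and the slope of the loss at its destination. We therefore track a third quantity besides $p_i$ and $\bar p_i$. Put $\gamma(u)=(1,w(u),w(u)^{q^*})$ and define
$$
\mathcal M_M=\Big\{(m_\nu)_{\nu\in[M]}:\ m_\nu=(m_\nu^0,m_\nu^1,m_\nu^2)=\int_0^1\pi_\nu(u)\gamma(u)\,du,\ \ \pi:[0,1]\to\Delta_M\text{ measurable}\Big\}.
$$
Let $\mathcal V_+^{h,\ell}$ be the set of pairs $(m^1,s)$ that extend to $m\in\mathcal M_{NK}$ and $(p,\delta)\in\mathcal V_+$ satisfying
$$
\sum_km^0_{ik}=p_i\quad(i\in[N]),\qquad 0\le s\le\delta^{1/q}\Big(\sum_{i,k}|a_k|^{q^*}m_{ik}^2\Big)^{1/q^*}. \tag{3}
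$$

**Proposition 3.** *For every $\alpha$,*
$$
R(\alpha)=\min_v\Big\{\sigma^*(v\mid\mathcal V_+^{h,\ell}):\ v_{ik}\ge a_k\hat y_i^\top\alpha+b_k\ \ \forall i,k,\quad v_0\ge\|\alpha\|_*\Big\},
$$
*where $v_0$ is the coordinate paired with $s$.*

The definition of $\mathcal M_M$ still involves an unknown function $\pi$. The next theorem removes it, using a single compact convex set in $\mathbb R^3$:
$$
\mathcal Z=\Big\{\int_0^1\pi(u)\gamma(u)\,du:\ 0\le\pi\le1\Big\},\qquad \sigma^*(f\mid\mathcal Z)=\int_0^1\big(f^\top\gamma(u)\big)_+\,du.
$$
This support function takes the place of the perspective of $h^*$ in XL's program.

**Theorem 4.** *A vector $m$ belongs to $\mathcal M_M$ if and only if $m([M])=\int_0^1\gamma$ and $m(J)\in\mathcal Z$ for every $J\subseteq[M]$. Consequently, apart from the constraints describing $\mathcal V_+$ and $\|\cdot\|_*$, the function $R$ has a reformulation of width $4$ and size $2^{NK}+O(NK)$.*

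In the setting of Theorem 2 with $q>1$, the optimal size is therefore $2^{\Theta(N)}$ for every fixed width $d\ge4$.

## 4. A Polynomial-Size Reformulation for the Quadratic Distortion

By Theorem 2, polynomial size requires width at least $(1/4-o(1))N$. For $h(u)=u^2$ and $q=2$, linear width is also enough.

Let $P=(P_{\lambda\mu\nu})$ be a probability distribution on $[M]^3$. An asterisk in an index denotes summation over that position. Define
$$
X_\nu(P)=\begin{pmatrix}(P_{\lambda\mu\nu}+P_{\mu\lambda\nu})_{\lambda,\mu}&(P_{\lambda\nu\mu})_{\lambda,\mu}\\ (P_{\mu\nu\lambda})_{\lambda,\mu}&(P_{\nu\lambda\mu}+P_{\nu\mu\lambda})_{\lambda,\mu}\end{pmatrix}.
$$

**Theorem 5.** *Let $h(u)=u^2$ and $q=2$. Then $m\in\mathcal M_M$ if and only if there is a probability distribution $P$ on $[M]^3$ such that, for all $\nu$,*
$$
X_\nu(P)\succeq0,\qquad 3m_\nu=\big(P_{\nu**}+P_{*\nu*}+P_{**\nu},\ \ P_{*\nu*}+2P_{**\nu},\ \ 4P_{**\nu}\big). \tag{4}
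$$
*Consequently, apart from the constraints describing $\mathcal V_+$ and $\|\cdot\|_*$, the function $R$ has a semidefinite reformulation of width $2NK$ and size $O(N^3K^3)$.*

For a fixed loss, the least width that permits polynomial size is thus $\Theta(N)$. The restriction to piecewise linear losses cannot be dropped from Theorem 5.

**Example 2 (Quadratic loss).** Take $N=1$, $\hat y_1=0\in\mathbb R$, $\delta=1$ and $\ell(z)=(1+z)^2$. By (2), for $\theta>2$,
$$
\sup_\alpha\{R(\alpha)-\theta\alpha^2\}=\int_0^1\sup_z\{2u(1+z)^2-\theta z^2\}\,du=\frac{\theta^2}{2}\log\frac{\theta}{\theta-2}-\theta .
$$
This function is not semialgebraic. By the Tarski–Seidenberg theorem, $R$ has no semidefinite reformulation of any size. We leave open whether Theorem 4, which allows arbitrary cones, extends to all convex losses.

## Supplement: Technical Appendices

### EC.1. Results Used from the Literature

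**Regularization** (Wu, Li and Mao 2022, Theorem 5, as restated in Section EC.1 of XL). For $q=1$ and convex Lipschitz $\ell$, the worst-case risk over one ball equals the nominal risk plus $\operatorname{Lip}(\ell)\|w\|_\infty\delta\|\alpha\|_*$. For $q>1$ and $\ell(z)=az+b$, it equals the nominal risk plus $|a|\|w\|_{q^*}\delta^{1/q}\|\alpha\|_*$.

**Arrangements.** For fixed $d$, a family of $H$ affine functions on $\mathbb R^d$ takes $O(H^d)$ sign patterns.

**Factorization.** The following lemma is a form of the factorization theorem of Gouveia, Parrilo and Thomas (2013).

**Lemma 6.** *Let a nonempty convex set $C$ have a reformulation of width $d$ and size $L$.*

*(i) The function $\sigma^*(\cdot\mid C)$ has a reformulation of width $d$ and size $L+1$, which is semidefinite if the original one is.*

*(ii) There are $T\le d^2L$ exponents $e_j\in\{1,2\}$ and maps $\mathbf a_j,\mathbf b_j$ with values in $\mathbb R^d$ such that*
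$$
f(\xi)=\sum_{j=1}^T|\mathbf a_j(\xi)^\top\mathbf b_j(f)|^{e_j}
$$
*for all $\xi\in C$ and all affine $f$ with $\inf_Cf=0$.*

*Proof.* Replace $\prod_j\mathcal K_j$ by its smallest face $\prod_j\mathcal F_j$ that contains the images of all feasible points. Some feasible point then maps into the relative interior, so conic duality holds with dual attainment. Thus, whenever $\inf_Cf$ is finite, there are $\lambda_j\in\mathcal F_j^*$ with
$$
f(\xi)=\inf_Cf+\sum_j\langle\lambda_j,G_j(\xi,\zeta)\rangle\quad\text{on }\{G_0=0\}.
$$
Hence $\sigma^*(v\mid C)\le z$ if and only if $z-v^\top\xi$ has such a representation with a nonnegative constant. The representation is a system of linear equations in $v$, $z$, the multipliers and the constant. A face of a semidefinite cone is isomorphic to a semidefinite cone of no larger order. This proves (i).

For (ii), fix one feasible $\zeta$ for each $\xi$. A cone of dimension at most $d$ contributes one nonnegative inner product in $\mathbb R^d$. For a semidefinite block, write both factors as sums of $d$ positive semidefinite matrices of rank at most one. The block then contributes $d^2$ squared inner products in $\mathbb R^d$. ∎

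### EC.2. Main Proofs

#### EC.2.1. Proofs of Section 2

Fix $c>0$. For each $u\in(0,c]$, let $g_u$ be a bounded measurable function on $[0,nc]$ with $D(u):=\int_0^ug_u>0$. For $\tau\in[0,c]^n$, let
$$
I_i(\tau)=\Big[\sum_{l>i}\tau_l,\ \sum_{l\ge i}\tau_l\Big).
$$
Thus $I_n,\dots,I_1$ are consecutive intervals starting at $0$, and $I_i$ has length $\tau_i$. For $A\subseteq[n]$, define
$$
S(A,u;\tau)=1-\frac1{D(u)}\sum_{i\in A}\int_{I_i(\tau)}g_u . \tag{5}
$$

**Lemma 7.** *Suppose that $S=\sum_{j=1}^T|E_j|^{e_j}$, where $e_j\in\{1,2\}$ and $E_j(A,u;\tau)=\mathbf a_j(A,u)^\top\mathbf b_j(\tau)$ for arbitrary maps $\mathbf a_j,\mathbf b_j$ into $\mathbb R^d$. Then*
$$
T\,d\sum_{l=0}^d\binom nl\ge2^n.
$$

*Proof.* We may assume $d<n$. Fix $0<\varepsilon<(4T)^{-(d+1)}/(d+1)!$ and put $C_u=3n\|g_u\|_\infty/D(u)$. Formula (5) gives two estimates:

- (a) If $\tau_i\le r$ for all $i\in A$, then $|S(A,u;\tau)-1|\le C_ur$.
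- (b) Suppose that $i\in A$, that $\tau_i=u$, that $\tau_l=0$ for all $l\in A$ with $l<i$, and that $\tau_l\le r$ for all $l>i$. Then $S(A,u;\tau)\le C_ur$.

For (b), note that $I_i(\tau)$ is a translate of $[0,u)$ by at most $nr$, and the other intervals indexed by $A$ have total length at most $nr$.

*Step 1: Selecting scales.* For each $j$ and $A$, define
$$
\|\mathbf a\|_{j,A}=\lim_{r\downarrow0}\ \sup\big\{|\mathbf a^\top\mathbf b_j(\tau)|:\ \tau_i\le r\ \ \forall i\in A\big\}.
$$
This is a seminorm on the subspace of $\mathbb R^d$ where it is finite. By (a), $\|\mathbf a_j(A,u)\|_{j,A}\le1$ for every $u$.

The unit ball of a seminorm on a finite-dimensional space is covered by finitely many sets of diameter less than $\varepsilon$. There are finitely many pairs $(j,A)$. By the pigeonhole principle, there is a set of values $u$ accumulating at $0$, any two of which satisfy
$$
\|\mathbf a_j(A,u)-\mathbf a_j(A,u')\|_{j,A}<\varepsilon\quad\text{for all }j,A.
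$$
Choose $u_0>u_1>\cdots$ from this set, taking each term small enough relative to its predecessors. We can then ensure the following for all $j$, $A$ and $k\ge0$:

- (S1) $\frac12\le S(A,u_0;\tau)\le2$ if $\tau\in[0,u_1]^n$.
- (S2) $|E_j(A,u_k;\tau)-E_j(A,u_0;\tau)|\le\varepsilon$ if $\tau_i\le u_{k+1}$ for all $i\in A$.
- (S3) $S(A,u_k;\tau)\le\varepsilon^2$ under the hypotheses of (b) with $u=u_k$ and $r=u_{k+1}$. In particular, $|E_j(A,u_k;\tau)|\le\varepsilon$ in that case.

*Step 2: One term records at most $d$ scales.* Let $H$ be a large integer. Let $\mathbf k$ range over the $H^n$ integer vectors with $(i-1)H<k_i\le iH$. For $B\subseteq[n]$, define $\tau=\tau(B,\mathbf k)$ by
$$
\tau_i=0\quad(i\in B),\qquad \tau_i=u_{k_i}\quad(i\notin B).
$$
Call $i\notin B$ *recorded* for $(j,B,\mathbf k)$ if some set $A$, called a witness, satisfies
$$
\min(A\setminus B)=i\quad\text{and}\quad|E_j(A,u_0;\tau)|>2\varepsilon .
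$$
For a witness $A$, every $l\in A$ has $\tau_l\le u_{k_i}$. So (S2) gives $|E_j(A,u_k;\tau)|>\varepsilon$ for $0\le k<k_i$, while (S3) gives $|E_j(A,u_{k_i};\tau)|\le\varepsilon$. Therefore $k_i$ is determined by $A$ and by the signs at $\mathbf b=\mathbf b_j(\tau)$ of the affine functions
$$
\mathbf b\mapsto\mathbf a_j(A',u_k)^\top\mathbf b\pm\varepsilon,\qquad A'\subseteq[n],\ 0\le k\le nH.
$$

Fix $(j,B)$, and count the vectors $\mathbf k$ with at least $d+1$ recorded indices. Such a vector is determined by $d+1$ witnesses, one sign pattern, and its other $n-d-1$ coordinates. As $H\to\infty$, these have $O(1)$, $O(H^d)$ and $H^{n-d-1}$ possible values. The count is thus $O(H^{n-1})$.

For large $H$, some $\mathbf k$ therefore has at most $d$ recorded indices for every pair $(j,B)$. Fix this $\mathbf k$ and write $\tau^B=\tau(B,\mathbf k)$.

*Step 3: One term serves few subsets.* By (S1), each $B$ has an index $j$ with $|E_j(B,u_0;\tau^B)|\ge1/(2T)$. Label $B$ by this $j$ and by the set $Q$ of indices recorded for $(j,B,\mathbf k)$. There are at most $T\sum_{l\le d}\binom nl$ labels, and $Q\cap B=\emptyset$.

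Suppose that $A$ and $B$ have the same label $(j,Q)$ and $A\not\subseteq B$. The index $\min(A\setminus B)$ lies in $A$, so it is not in $Q$. Hence $|E_j(A,u_0;\tau^B)|\le2\varepsilon$.

Now suppose that $d+1$ distinct sets share a label, and list them by nondecreasing cardinality. Consider the matrix $\big(E_j(A,u_0;\tau^B)\big)_{A,B}$ on these sets. In absolute value, its diagonal entries are at least $1/(2T)$, its entries below the diagonal are at most $2\varepsilon$, and all its entries are at most $2$. Every permutation other than the identity uses an entry below the diagonal, so
$$
|\det|\ge(2T)^{-(d+1)}-(d+1)!\,2^{d+1}\varepsilon>0 .
$$
This is impossible, because the matrix has rank at most $d$. Each label is therefore used by at most $d$ of the $2^n$ sets. ∎

We apply Lemmas 6(ii) and 7 together. To prove the bound $\Gamma(n,d)$ for a convex set $C$, it suffices to find points $\xi_{A,u}\in C$ and affine functions $f_\tau$ with $\inf_Cf_\tau=0$ such that
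$$
f_\tau(\xi_{A,u})=\beta_{A,u}\,S(A,u;\tau)\quad\text{for some }\beta_{A,u}>0. \tag{6}
$$
The factors $\beta_{A,u}$ can be absorbed into the vectors $\mathbf a_j(A,u)$.

Both proofs below use partitions of $[0,1]$ into cells, one for each sample. Given such a partition, let $p_i$ be the length of cell $i$, and let $\bar p_i$ be the integral of $w$ over it. Since $w$ is nondecreasing, $\bar p(J)\ge h(p(J))$ for all $J$.

**Proof of Theorem 1.** Let $C$ be the epigraph of $\sigma^*(\cdot\mid\mathcal V_+^h)$. Its points are the valid inequalities for $\mathcal V_+^h$. Evaluating the slack of these inequalities at a fixed element of $\mathcal V_+^h$ defines a linear function with infimum zero on $C$. The subset constraints for $J$ and for its complement give the valid inequalities
$$
\lambda p(J)-\bar p(J)\le\int_0^1(\lambda-w)_+,\qquad \bar p(J)-\lambda p(J)\le\int_0^1(w-\lambda)_+ . \tag{7}
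$$

(i) Assume that $p_i^0=0$ for $i\in[n]$. For small $c$ and $\tau\in[0,c]^n$, the weights
$$
p=\Big(1-\sum_i\tau_i\Big)p^0+\sum_i\tau_i\mathbf e_i
$$
occur in $\mathcal V_+$. Give sample $i\in[n]$ the cell $I_i(\tau)$, and divide the rest of $[0,1]$ among the other samples according to $p$. This defines an element of $\mathcal V_+^h$.

Take the first inequality in (7) with $J=A$ and $\lambda=w(u)$. Its slack at this element is $D(u)S(A,u;\tau)$, where $g_u(t)=w(u)-w(t)$. Strict convexity gives $D(u)>0$, so (6) holds.

(ii) If $h$ were affine on some one-sided neighborhood on each side of every point, compactness would make it piecewise linear. So there is a point $s$ such that $h$ is affine on no interval $[s,s+u]$, or on no interval $[s-u,s]$. Index the samples by $0,\dots,n+1$, and take $c$ small.

In the first case, give sample $0$ the cell $[0,s)$, sample $i\in[n]$ the cell $s+I_i(\tau)$, and sample $n+1$ the rest. Use the first inequality in (7) with $J=A\cup\{0\}$ and $\lambda=w(s+u)$. Its slack is $D(u)S(A,u;\tau)$ with $g_u(t)=w(s+u)-w(s+t)$.

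In the second case, use the cells $(s,1]$ and $s-I_i(\tau)$, and the second inequality in (7) with the same $J$ and $\lambda=w(s-u)$. Now $g_u(t)=w(s-t)-w(s-u)$.

In both cases, $D(u)>0$ by the choice of $s$, so (6) holds. ∎

**Proof of Theorem 2.** The admissible weights are those with $p_i=p_{-i}$, and $\hat y_i^\top\alpha=\alpha_i$. For $r\in\mathbb R^N$, let $F(r)$ be the largest risk, over admissible $p$, of the variable that equals $r_i$ with probability $p_i$. The function $F$ is positively homogeneous and satisfies $F(r+t\mathbf 1)=F(r)+t$.

*Step 1: A local formula for $R$.* Choose $z_0$ and $\varrho\in(0,|z_0|)$ such that $\ell(z)=az+b$ on $[z_0-2\varrho,z_0+2\varrho]$, with $a\ne0$. On the box $\mathcal B=\{\alpha:\|\alpha-z_0\mathbf 1\|_\infty\le\varrho\}$, the dual norm $\|\alpha\|_1$ is linear. We claim that
$$
R(\alpha)=F(a\alpha)+\psi(\alpha)\quad(\alpha\in\mathcal B) \tag{8}
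$$
for an affine function $\psi$. This is immediate if $\delta=0$, and it follows from the regularization formula if $q=1$.

Let $q>1$ and $\delta>0$, and put $\epsilon=\delta^{1/q}\|\alpha\|_1$. Since $\ell(z)\ge az+b$ for all $z$, the regularization formula gives
$$
R(\alpha)\ge F(a\alpha)+b+|a|\|w\|_{q^*}\epsilon .
$$
For the reverse inequality, take any law in the ambiguity set. Write $Y^\top\alpha=\alpha_I+V$, where $I$ has law $p$ and $\mathbb E|V|^q\le\epsilon^q$. Let $W=w(U)$, with $U$ attaining the maximum in (2).

Put $\theta=|a|\|w\|_{q^*}/(q\epsilon^{q-1})$. Since $\epsilon\le c_0^{1/q}(|z_0|+\varrho)$, a small enough $c_0$ ensures $\theta\ge\|w\|_\infty\operatorname{Lip}(\ell)\varrho^{1-q}$. Then
$$
W\big(\ell(\alpha_I+V)-\ell(\alpha_I)\big)-\theta|V|^q\le\sup_t\{Wat-\theta|t|^q\}=\frac{|Wa|^{q^*}}{q^*(q\theta)^{q^*-1}} .
$$
Indeed, the loss is affine on the relevant range if $|V|\le\varrho$, and the left side is nonpositive otherwise. Taking expectations bounds the risk by
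$$
F(a\alpha)+b+\theta\epsilon^q+\frac{(|a|\|w\|_{q^*})^{q^*}}{q^*(q\theta)^{q^*-1}}=F(a\alpha)+b+|a|\|w\|_{q^*}\epsilon .
$$
This proves (8).

*Step 2: The affine functions.* Take $c=1/N$. Give sample $i\in[n]$ the cell $I_i(\tau)$, and give sample $n+1$ the rest of $[0,1/2)$. Give sample $-i$ the reflection of cell $i$ about $1/2$. The resulting weights are admissible, so (2) yields $F(r)\ge\bar p^\top r$ for all $r$.

By (8), the convex function $R(\alpha)-a\bar p^\top\alpha-\psi(\alpha)$ is nonnegative on $\mathcal B$ and zero at its center. It is therefore nonnegative everywhere. Hence
$$
f_\tau(\alpha,z)=z-a\bar p^\top\alpha-\psi(\alpha)
$$
has infimum zero on the epigraph of $R$.

*Step 3: The points.* Given $A\subseteq[n]$ and $u\in(0,c]$, set $r_i=-w(1-u)$ and $r_{-i}=w(u)$ for $i\in A$. Set all other entries of $r$ to zero, and let
$$
g_u(t)=w(u)w(1-t)-w(1-u)w(t).
$$
Under admissible weights $p$, the risk of $r$ is $\int_0^{p(A)}g_u$. Since $w$ is positive and strictly increasing on $(0,1]$, the function $g_u$ is strictly decreasing and vanishes at $u$. Thus $D(u)>0$ and $F(r)\le D(u)$.

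For small $\beta>0$, the vector $\alpha=z_0\mathbf 1+\beta r/a$ lies in $\mathcal B$. By (8), the point
$$
\xi_{A,u}=\big(\alpha,\ az_0+\beta D(u)+\psi(\alpha)\big)
$$
lies in the epigraph of $R$. Finally,
$$
f_\tau(\xi_{A,u})=\beta\big(D(u)-\bar p^\top r\big)=\beta D(u)S(A,u;\tau),
$$
which is (6). ∎

#### EC.2.2. Proofs of Section 3

**Proof of Proposition 3.** The set $\mathcal V_+^{h,\ell}$ lies in the nonnegative orthant, so its support function is nondecreasing. It suffices to show that $R(\alpha)$ is the supremum over this set of
$$
\sum_{i,k}(a_k\hat y_i^\top\alpha+b_k)m^1_{ik}+s\|\alpha\|_* . \tag{9}
$$

Take $Y$ with law in the ball given by $(p,\delta)$. Couple it with an index $I$ of law $p$ such that $\mathbb E\|Y-\hat y_I\|^q\le\delta$. Let $U$ attain the maximum in (2) for $\ell(Y^\top\alpha)$, and let $\kappa$ be the first active piece of $\ell$ at $Y^\top\alpha$. The conditional probabilities $\pi_{ik}(u)=\mathbb P(I=i,\kappa=k\mid U=u)$ define $m\in\mathcal M_{NK}$ with $\sum_km^0_{ik}=p_i$. With $V=w(U)a_\kappa$, the risk equals
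$$
\sum_{i,k}(a_k\hat y_i^\top\alpha+b_k)m^1_{ik}+\mathbb E\big[V(Y-\hat y_I)^\top\alpha\big].
$$
By Hölder's inequality, the last term is at most $\delta^{1/q}\|V\|_{q^*}\|\alpha\|_*$. Moreover, $\mathbb E|V|^{q^*}=\sum_{i,k}|a_k|^{q^*}m^2_{ik}$. So the risk is at most (9) with the largest $s$ allowed by (3).

Conversely, take $(p,\delta,m,s)$ satisfying (3), and let $\pi$ generate $m$. Draw $U$ uniformly, draw $(I,\kappa)$ from $\pi(U)$, and put $V=w(U)a_\kappa$. Choose $y^*$ with $\|y^*\|=1$ and $\alpha^\top y^*=\|\alpha\|_*$. Set
$$
Y=\hat y_I+\delta^{1/q}\operatorname{sgn}(V)\big(|V|/\|V\|_{q^*}\big)^{q^*-1}y^*,
$$
or $Y=\hat y_I$ if $V=0$ almost surely. The transport cost is at most $\delta$. By (2), the risk is at least $\mathbb E[w(U)(a_\kappa Y^\top\alpha+b_\kappa)]$, which is at least (9). ∎

**Proof of Theorem 4.** Necessity follows by summing $\pi_\nu$ over $\nu\in J$.

For sufficiency, write $\gamma(u)=(1,\xi(u))$ and identify vectors in $\mathbb R^3$ with affine functions on the plane. The set $\mathcal M_M$ is convex, and it is compact by weak-$*$ compactness of the admissible functions $\pi$. By separation, it suffices to prove that any affine functions $f_1,\dots,f_M$ satisfy
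$$
\sum_\nu f_\nu^\top m_\nu\le\int_0^1\varphi(\xi(u))\,du,\qquad\text{where }\varphi=\max_\nu f_\nu . \tag{10}
$$

Let $\mathcal C$ be the convex hull of the arc $\{(t,t^{q^*}):0\le t\le\|w\|_\infty\}$. By strict convexity, every $\xi(u)$ is an extreme point of $\mathcal C$. Since $m_\nu\in\mathcal Z$, we can write $m_\nu=m_\nu^0(1,\xi_\nu)$ with $m_\nu^0\ge0$ and $\xi_\nu\in\mathcal C$.

Take a convex polygon $\Pi\supseteq\mathcal C$. Let $\Phi$ be the largest convex function on $\Pi$ that agrees with $\varphi$ at the vertices, so that $\Phi\ge\varphi$. The graph of $\Phi$ is the lower convex hull of the lifted vertices. Its affine pieces therefore meet along noncrossing diagonals of $\Pi$.

For each such diagonal $e$, let $\psi_e$ be the difference of the two adjacent affine pieces. Near any interior point of $e$, the function $\Phi-(\psi_e)_+$ is affine. The zero line of $\psi_e$ meets $\Pi$ only in $e$, so $(\psi_e)_+$ is locally affine elsewhere in $\Pi$. Thus $\Phi-\sum_e(\psi_e)_+$ is locally affine throughout the interior of $\Pi$, and
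$$
\Phi=\psi_0+\sum_e(\psi_e)_+\quad\text{on }\Pi
$$
for an affine function $\psi_0$. With $J_e=\{\nu:\psi_e(\xi_\nu)>0\}$, the hypotheses on $m$ give
$$
\sum_\nu f_\nu^\top m_\nu\le\sum_\nu m_\nu^0\Phi(\xi_\nu)=\psi_0^\top m([M])+\sum_e\psi_e^\top m(J_e)\le\int_0^1\Phi(\xi(u))\,du .
$$

Now let $\Pi$ converge to $\mathcal C$ in Hausdorff distance. For each $u$, the value $\Phi(\xi(u))$ is the mean of $\varphi$ under a probability measure on the vertices of $\Pi$ with barycenter $\xi(u)$. Every weak limit of these measures is supported on $\mathcal C$ and has barycenter $\xi(u)$. It is the point mass there, because $\xi(u)$ is extreme. Hence $\Phi(\xi(u))\to\varphi(\xi(u))$, and bounded convergence gives (10).

Each constraint $m(J)\in\mathcal Z$ uses one cone in $\mathbb R^4$, and (3) uses one power cone and one linear inequality. Lemma 6(i) and Proposition 3 then give the stated reformulation. ∎

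#### EC.2.3. Proof of Section 4

**Proof of Theorem 5.** Here $\gamma(u)=(1,2u,4u^2)$.

*Necessity.* Given $\pi$, put
$$
P_{\lambda\mu\nu}=6\iiint_{u_1<u_2<u_3}\pi_\lambda(u_1)\pi_\mu(u_2)\pi_\nu(u_3)\,du_1du_2du_3 .
$$
With $z(u)=\big(\int_0^u\pi,\int_u^1\pi\big)\in\mathbb R^{2M}$, we have $X_\nu(P)=6\int_0^1\pi_\nu zz^\top\succeq0$. The marginals $P_{\nu**}$, $P_{*\nu*}$ and $P_{**\nu}$ are the integrals of $\pi_\nu$ against $3(1-u)^2$, $6u(1-u)$ and $3u^2$. This gives (4).

*Sufficiency.* Suppose that (4) holds. Then $m([M])=(1,1,4/3)=\int_0^1\gamma$. Fix $J\subseteq[M]$, and define a linear functional on polynomials of degree at most two by
$$
\Lambda_J(1)=m^0(J),\qquad\Lambda_J(u)=m^1(J)/2,\qquad\Lambda_J(u^2)=m^2(J)/4 .
$$
By Theorem 4 and the formula for $\sigma^*(\cdot\mid\mathcal Z)$, it suffices to show that every such polynomial satisfies
$$
\Lambda_J(f)\le\int_0^1f_+ . \tag{11}
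$$

Draw $(\nu_1,\nu_2,\nu_3)$ from $P$, and put $\chi_k=\mathbf 1\{\nu_k\in J\}$. Independently, draw a uniform permutation $(i,j,l)$ of $(1,2,3)$. The moment equations in (4) say that
$$
\Lambda_J(1)=\mathbb E\chi_i,\qquad\Lambda_J\big((u-t)^2\big)=\mathbb E\big[\chi_i(\mathbf 1_{j<i}-t)(\mathbf 1_{l<i}-t)\big]. \tag{12}
$$
Let $\phi$ be any function on $[M]\times\{1,0\}$, and write $\phi_j=\phi(\nu_j,\mathbf 1_{j<i})$, with $\phi_l$ defined likewise. Then
$$
\mathbb E\big[\mathbf 1\{\nu_i=\nu\}\phi_j\phi_l\big]=\tfrac16\phi^\top X_\nu(P)\phi\ge0 .
$$

We use two choices of $\phi$. First take $\phi_j=\chi_j-2r$ with $r\ge0$. Since $(\chi_i,\chi_j,\chi_l)$ is exchangeable,
$$
0\le\mathbb E\Big[\Big(\frac{\chi_i}{12}+\frac r3\Big)\phi_j\phi_l\Big]=\frac{\mathbb P(\chi=111)}{12}-r^2\Lambda_J(1)+\frac43r^3. \tag{13}
$$

Next take $\phi_j=\frac12-t$ if $\chi_j=1$, and $\phi_j=\mathbf 1_{j<i}-t$ otherwise. For each pattern $\chi$, we compare $\chi_i\phi_j\phi_l$ with the integrand in (12), summing over the three values of $i$. The two sums agree if $\chi$ has at most one entry equal to $1$. The remaining patterns give:

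| $\chi$ | Sum of $\chi_i\phi_j\phi_l$ | Sum of the integrand in (12) |
|---|---|---|
| $110$ | $2t^2-t$ | $2t^2-t$ |
| $011$ | $2t^2-3t+1$ | $2t^2-3t+1$ |
| $101$ | $2t^2-2t+\frac12$ | $2t^2-2t+1$ |
| $111$ | $3t^2-3t+\frac34$ | $3t^2-3t+1$ |

Each value of $i$ has probability $1/3$, so
$$
0\le\Lambda_J\big((u-t)^2\big)-\frac{\mathbb P(\chi=101)}6-\frac{\mathbb P(\chi=111)}{12}. \tag{14}
$$
Adding (13) and (14) gives $\Lambda_J\big(r^2-(u-t)^2\big)\le\frac43r^3$. This is (11) for
$$
f=(u-t_1)(t_2-u),\qquad0\le t_1\le t_2\le1 .
$$
Applying it to $J^c$ and using $\Lambda_J(f)+\Lambda_{J^c}(f)=\int_0^1f$ gives (11) for $-f$. Thus (11) holds for every quadratic with both roots in $[0,1]$.

Inequality (11) is preserved under adding polynomials that never have opposite signs on $[0,1]$. This covers the two remaining cases:

- If $f$ changes sign exactly once in $(0,1)$, at $t$, then $f=(u-t)\big(c_1u+c_2(1-u)\big)$ with $c_1c_2\ge0$.
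- If $f$ does not change sign, then $\pm f=\big(c_1u-c_2(1-u)\big)^2+c_3u(1-u)$ with $c_1,c_2,c_3\ge0$.

Hence (11) holds for all $f$, and $m\in\mathcal M_M$.

With $M=NK$, system (4) has $M^3$ sign constraints and $M$ semidefinite blocks of order $2M$. For $q=2$, the upper bound on $s$ in (3) is a semidefinite constraint of order two. Lemma 6(i) and Proposition 3 complete the proof. ∎
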